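# Second-order shift-differentiability for convex scalar balance laws with switched boundary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropy solutions of scalar balance laws on a half-line with a uniformly convex flux $f$ and a source $c(t,x)+b(t,x)y+e(t,x)f(y)$, where $e$ is fixed and compactly supported. The controls are $b$, $c$, and the $C^1$ pieces and switching points of the initial data and of strictly incoming boundary data. We prove that the position of a shock is twice continuously Fréchet-differentiable in the control, provided that the shock is nondegenerate at the observation time and the relevant outflow-inflow transitions at the boundary are nondegenerate. Nothing is assumed about the earlier formation and interaction of shocks. On intervals where the terminal profile is nondegenerate we obtain second-order shift-differentiability for $C^2$ data, and second derivatives of tracking functionals whose target is $C^1$ near the shocks and rarefaction edges. For smooth time-independent sources the result is sharp. Outside the above class second derivatives can fail to exist, and inside it third derivatives can fail unless $b$ is constant.

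**Key words.** optimal control; scalar balance law; second-order differentiability; shock sensitivity; switching times

**AMS subject classifications.** 49K20; 35L65; 49J50; 35F21

## 1. Introduction

This paper concerns second derivatives of objective functionals

$$J(u):=\int_I\psi(y(\bar t,x;u),y_d(x))\,dx. \tag{1.1}$$

Here $I$ is a compact interval in $\Omega:=(0,\infty)$, and $y$ is the entropy solution of the initial-boundary value problem (IBVP)

$$y_t+f(y)_x=g(t,x,y)\ \text{ on }(0,T)\times\Omega,\qquad y(0,\cdot)=u_0,\qquad y(\cdot,0+)=u_B\ \text{ in the sense of (2.1)}. \tag{1.2}$$

The flux is uniformly convex and $\inf f'(u_B)>0$. The data $u_0$ and $u_B$ consist of finitely many $C^1$ pieces, and the source is

$$g(t,x,y)=c(t,x)+b(t,x)\,y+e(t,x)\,f(y), \tag{1.3}$$

with a fixed, compactly supported $e$. The last term arises, for example, from a varying cross-section. The control $u$ comprises the pieces, all switching points, and the coefficients $b,c$.

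First-order calculi for discontinuous solutions go back to Bressan and Marson [4], Bressan and Guerra [3], and Ulbrich [19, 20]. The work closest to ours is that of Pfaff and Ulbrich [15, Theorem 3.3]. They prove that $u\mapsto y(\bar t,\cdot;u)$ is once continuously shift-differentiable, so that the shock positions and $J$ are of class $C^1$. They assume a source that is affine in $y$ and satisfies a sign condition, fixed rarefaction centers, and nondegeneracy at time $\bar t$ and at the boundary. Moving rarefaction centers and state constraints were treated by Schmitt and Ulbrich [17, 18], and generalized Riemann problems for systems by Breitkopf and Ulbrich [2]. These results are also of first order.

Higher regularity is known in special situations. Li, Liu and Shu [14] prove smooth parameter dependence for solutions with a single shock and no source. Without a source, a shock can also be located by equating two values in the Lax–Oleinik formula, cf. [16]. For generic smooth data there are finitely many shocks with only binary interactions [16, 5]. The hypotheses of [15], however, allow infinitely many shocks, centered compression waves and multiple interactions before $\bar t$. If $b$ depends on $x$, this whole history affects the final shock position. We know of no second-order result in this generality.

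We prove the following.

- Under nondegeneracy conditions corresponding to those of [15], shock positions are of class $C^2$ (Theorem 3.4). This needs no more smoothness than the first-order theory: $f\in C^2$ and $C^1$ pieces suffice. No sign condition on $g$ is imposed, and rarefaction centers may move.
- If the terminal profile is nondegenerate on $I$ (Definition 3.2), then one more derivative of the flux and the data gives second-order shift-differentiability. Even without this extra derivative, $J\in C^2$ if $\psi\in C^2$ and $y_d\in BV$ is $C^1$ near the shocks and rarefaction edges (Theorem 3.5).
- If $b_x=e_t$, there is no loss of regularity at any order (Theorem 3.6). For smooth time-independent sources, the form (1.3) is necessary for second derivatives to exist at all nondegenerate shocks, and $b_x=0$ is necessary for third derivatives (Theorem 3.7).

We represent a weighted primitive of $y$ as a minimal action. Several ingredients are borrowed: the boundary term in the action [13, 11, 10], discounted actions of Herglotz type [6], the standard arguments for minimizers [7], and generalized characteristics [8]. First derivatives of value functions with respect to the data are computed from minimizers in [9].

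In our setting the action depends nonlocally on the value function, and the first derivative solves a Volterra equation. The main new step is to differentiate that equation. We integrate by parts in a variable that labels the characteristics. The second derivative then falls on the forward generalized characteristics, which we show to be uniformly Lipschitz in the control and differentiable for almost all times and labels. The shocks never have to be enumerated.

Section 2 contains the variational representation and the structure of solutions. The main results are stated in §3 and proved in §4.

## 2. The initial-boundary value problem

### 2.1. Entropy solutions and controls

Except in Theorem 3.7 we assume:

**(A)** $f\in C^2(\mathbb R)$, $f''\ge m_{f''}>0$, and $g$ has the form (1.3) with a fixed $e\in C^1_c([0,T]\times\mathbb R)$.

A control is an element $u=((u_0^i),(x_i),(u_B^j),(t_j),b,c)$ of

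$$\mathcal U:=C_b^1(\mathbb R)^{n_x+1}\times\mathbb R^{n_x}\times C^1([0,T])^{n_t+1}\times\mathbb R^{n_t}\times C([0,T];C_b^1(\mathbb R))^2 .$$

We set $u_0=u_0^i$ on $(x_i,x_{i+1})$ and $u_B=u_B^j$ on $(t_j,t_{j+1})$, where $x_0=t_0=0$, $x_{n_x+1}=\infty$ and $t_{n_t+1}=T$. The control is *admissible* if both sequences are strictly increasing and $\inf f'(u_B)>0$. Admissible controls form an open set. For $k\ge2$, the space $\mathcal U^k$ is defined in the same way with $C^k_b$ pieces and $b,c\in C_b^k([0,T]\times\mathbb R)$. Constants $C$ are locally uniform in $u$.

An entropy solution is a bounded function that satisfies Kružkov's inequalities [12], attains $u_0$ in $L^1_{\rm loc}$, and has a trace obeying the boundary condition of [1]. For admissible controls that condition says that for almost every $t$

$$y(t,0+)=u_B(t),\qquad\text{or}\qquad f'(y(t,0+))<0\ \text{ and }\ f(y(t,0+))\ge f(u_B(t)). \tag{2.1}$$

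Any two such traces satisfy $\operatorname{sgn}(y_1-y_2)(f(y_1)-f(y_2))\le0$. Kružkov's local $L^1$ estimate therefore gives uniqueness and a finite domain of dependence.

We translate $y$ and subtract a constant from $f$ so that $f(0)=f'(0)=0$. This preserves (1.3) and changes the control affinely. Put $q:=f(u_B)$, and fix $\kappa>0$ such that $f(v)\ge\inf q$ implies $|v|\ge\kappa$.

The characteristic equation is

$$\dot\zeta=f'(v),\qquad \dot v=g(t,\zeta,v). \tag{2.2}$$

We have $0\le f(v)\le vf'(v)$. On an interval where $|v|\ge1$, the curve $\zeta$ is monotone and

$$\Big|\frac{d}{dt}\log|v|\Big|\le\|b\|_\infty+\|c\|_\infty+|e(t,\zeta)|\,|\dot\zeta| .$$

Since $\int\sup_t|e|\,dx<\infty$, solutions of (2.2) are global and bounded in terms of their initial value of $v$.

This bound does not increase when $u_0^i,b,c$ are multiplied by a cutoff in $x$. By finite speed of propagation it suffices to construct and study solutions for data that vanish for $|x|\ge r$, with $r$ fixed and large. We restrict $\mathcal U$ accordingly. It is then separable.

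### 2.2. Labels of characteristics

Combine the data into one function by setting $d(p):=u_B(-p)$ for $-T\le p<0$ and $d(p):=u_0(p)$ for $p>0$. Let $p_1<\dots<p_n$ be the numbers $-t_j$, $0$, $x_i$ given by the switching points and the corner, and let $p_0:=-T$. We parametrize the completed graph of $d$ by $\pi(\lambda,u)=(p,w)$, $\lambda\ge0$, as follows.

- On the *graph interval* $[2i,2i+1]$, $0\le i<n$, the value $p$ runs affinely from $p_i$ to $p_{i+1}$. On the last graph interval $[2n,\infty)$ we set $p=p_n+\lambda-2n$. In both cases $w$ is the value at $p$ of the corresponding piece of $d$.
- On the *vertical interval* $[2i-1,2i]$ we set $p=p_i$, and $w$ runs affinely from $d(p_i-)$ to $d(p_i+)$. The jump may be zero.

We call $\lambda$ a *label*, $\pi(\lambda,u)$ its *foot*, and $1,\dots,2n$ the *break labels*. The length of the completed graph between two labels is at most $C|\pi(\lambda)-\pi(\lambda')|$.

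Put $\theta:=\max(-p,0)$ and $z:=\max(p,0)$. Let $(\zeta,v)(t,\lambda,u)$ be the solution of (2.2) with value $(z,w)$ at time $\theta$. It is locally Lipschitz in $(t,\lambda,u)$, and it is $C^1$ when $\lambda$ is restricted to one of the above intervals.

A label is *active at* $(t,x)\in(0,T]\times\Omega$ if it describes a genuine backward characteristic through this point. That is, $\theta<t$, $\zeta(t)=x$, and

$$\zeta(s)>0,\qquad y(s,\zeta(s)\pm)=v(s)\qquad\text{for }\theta<s<t .$$

### 2.3. Variational representation and structure of solutions

Set

$$\rho(t,x):=\exp\int_x^\infty e(t,x')\,dx',\qquad \beta:=b+\frac{\rho_t}{\rho},\qquad V_0(x):=-\int_x^\infty\rho(0,x')u_0(x')\,dx' .$$

Then $\beta_x=b_x-e_t$ is continuous, and the balance law becomes $(\rho y)_t+(\rho f(y))_x=\beta\rho y+\rho c$. Let $L$ be the Legendre transform of $f$, so that $L\ge0=L(0)$.

Given a bounded continuous function $V$ on $[0,T]\times[0,\infty)$ and an absolutely continuous path $\gamma:[0,t]\to[0,\infty)$, define

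$$R(t,x):=\int_x^\infty(\beta_xV-\rho c)(t,x')\,dx',\qquad E(s):=\exp\int_s^t\beta(\sigma,\gamma(\sigma))\,d\sigma,$$

$$A(\gamma):=E(0)V_0(\gamma(0))+\int_0^tE\,\big(\rho L(\dot\gamma)-\rho\,q\,\mathbb 1_{\{\gamma=0\}}+R\big)\,ds .$$

Coefficients are evaluated at $(s,\gamma(s))$. The running action $\alpha(s):=A(\gamma|_{[0,s]})$ solves

$$\dot\alpha=\beta\alpha+R+\rho L(\dot\gamma)-\rho\,q\,\mathbb 1_{\{\gamma=0\}} . \tag{2.3}$$

We look for $V$ such that

$$V(t,x)=\min\{A(\gamma):\gamma(t)=x\}. \tag{2.4}$$

**Proposition 2.1 (Value function).** *Equation (2.4) has a unique bounded continuous solution. It is locally Lipschitz in $u$ with respect to the supremum norm.*

*Proof.* Fix $R$. Since $L$ is convex and superlinear and $-q\mathbb 1_{\{x=0\}}$ is lower semicontinuous in $x$, the direct method shows that the minimum is attained, bounded, and lower semicontinuous in $(t,x)$.

For upper semicontinuity at $t>0$, follow a minimizer up to time $t-\eta$ and then go straight to $(t',x')$. Let $(t',x')\to(t,x)$, apply Jensen's inequality, and let $\eta\to0$. At $t=0$ use constant paths.

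Thus the right side of (2.4) maps bounded continuous functions to bounded continuous functions. A change $\Delta V$ alters it at time $t$ by at most $C\int_0^t\|\Delta V(s,\cdot)\|_\infty ds$, so there is a unique fixed point. Finally, $u_0$ and $q$ are Lipschitz in $u$ with values in $L^1$, and Gronwall's lemma gives the last assertion. ∎

By (2.3), restrictions of minimizers are minimizers, so $\alpha(s)=V(s,\gamma(s))$ along them. Moreover, an initial part of a minimizer may be replaced by any other minimizer with the same endpoint. An *arc* of a minimizer is its restriction to a maximal open interval on which it is positive. A *rest* is a maximal interval of positive length on which it vanishes.

**Lemma 2.2 (Structure of minimizers).**

(i) *A minimizer on $[0,t]$ has finitely many arcs, separated by rests. Each arc is a characteristic whose foot satisfies $d(p-)\le w\le d(p+)$.*

(ii) *If an arc ends at $(\tau,0)$, then $v(\tau)\le-\kappa$ and $q(\tau-)\le f(v(\tau))$. If $\tau<t$, then also $f(v(\tau))\le q(\tau+)$.*

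(iii) *Suppose two minimizers meet at $(s,x)$ with $s,x>0$, and one of them continues beyond $s$. Then their arcs through this point lie on the same characteristic.*

(iv) *Let $\gamma_k$ be minimizers for $(t_k,x_k,u_k)\to(t,x,u)$, $t>0$. A subsequence converges uniformly to a minimizer $\gamma$, in such a way that each arc of $\gamma_k$ either converges in $C^1$, together with its endpoints, to an arc of $\gamma$, or shrinks to a point. Only an arc that begins at time $0$ with $z>0$, or ends at time $t_k$, can shrink.*

*Proof.* On an arc put $v:=L'(\dot\gamma)$. Use compactly supported variations $\varphi$ for which $\dot\varphi$ is bounded and vanishes where $|\dot\gamma|>K$. Since $\beta_xV+R_x=\rho c$, the first variation is

$$\int E\big((\rho c+\rho_xL(\dot\gamma))\varphi+\rho v\dot\varphi\big)\,ds .$$

The du Bois-Reymond argument, with $K\to\infty$, gives

$$\frac{d}{ds}(E\rho v)=E\big(\rho c+\rho_xL(\dot\gamma)\big). \tag{2.5}$$

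The right side is integrable, so $v$ is continuous up to the endpoints of the arc. With $\dot\gamma=f'(v)$ and $L(\dot\gamma)=vf'(v)-f(v)$, equation (2.5) reduces to $\dot v=g$.

If the arc starts at $(0,z)$, varying its initial point gives $w\le u_0(z+)$. For $z>0$ it also gives $w\ge u_0(z-)$.

Suppose the arc starts at $(\theta,0)$, so that $w\ge0$. Compare it with the path that rests until $\theta+\sigma\eta$, $0<\sigma<1$, and then goes straight to $(\theta+\eta,\gamma(\theta+\eta))$. Dividing the difference of the actions by $\eta\to0$ gives

$$-\sigma q(\theta+)+(1-\sigma)L\Big(\frac{f'(w)}{1-\sigma}\Big)\ge L(f'(w)).$$

Differentiation at $\sigma=0$ yields $f(w)\ge q(\theta+)$. If a rest precedes the arc, then $\sigma<0$ is allowed, with $q(\theta-)$ in place of $q(\theta+)$, and yields $f(w)\le q(\theta-)$. The same comparison at an arrival gives the inequalities in (ii), the last one provided that a rest follows.

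On an arc with both ends on the boundary, $v$ passes from a value $\ge\kappa$ to a value $\le-\kappa$. Its duration is therefore bounded below, and there are finitely many arcs. An isolated zero $s\in(0,t)$ is impossible, because lifting the path by $\varphi\ge0$ with $\varphi(s)>0$ has first variation $E\rho\,(v(s-)-v(s+))\varphi(s)<0$. This proves (i) and (ii).

For (iii), concatenate the two minimizers at $s$ and apply (i).

For (iv), note that minimizers are uniformly Lipschitz. Lower semicontinuity of $A$ and continuity of $V$ show that a uniform limit $\gamma$ is a minimizer and that the actions converge. Each lower semicontinuous term of the action then converges separately. Applied to the boundary term, this shows that $\gamma$ has no rest inside a limit of arcs. It has no isolated zero there either. The $C^1$ convergence follows from (2.2), and the last assertion from the lower bound on durations. ∎

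**Proposition 2.3 (Structure of the solution).** *The function $y:=V_x/\rho$ is the entropy solution of (1.2), and almost everywhere*

$$V_t+\rho f(y)=\beta V+R. \tag{2.6}$$

*The labels active at $(t,x)$ are exactly those of the last arcs of the minimizers to $(t,x)$. Moreover:*

(i) *Activity is a closed condition in $(t,x,\lambda,u)$ for $t,x>0$. If $x<x'$, every label active at $(t,x)$ is smaller than every label active at $(t,x')$.*

(ii) *If $\lambda<\lambda'$ are active at the same point $(t,x)$, then*

$$|\pi(\lambda)-\pi(\lambda')|\le C\,\big(v(t,\lambda)-v(t,\lambda')\big). \tag{2.7}$$

(iii) *If an arc of a minimizer ends at $(t,0)$, then $y(t,0+)<0$.*

*Proof.* We first prove (i) and (ii) for labels of last arcs. Closedness is Lemma 2.2(iv). By Lemma 2.2(iii), distinct last arcs do not meet between their starting times and $t$. They are therefore ordered as their feet are, which gives (i). If they end at the same point, the left one has the strictly larger terminal speed.

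Let $\delta:=v(t,\lambda)-v(t,\lambda')$. By Gronwall's lemma the two solutions of (2.2) are $C\delta$-close. If both start at time $0$, this is (2.7). Otherwise the left one leaves the boundary at a time $\theta>0$ with $w\ge\kappa$. For small $\delta$, the right one is then within $C\delta$ of the boundary, with speed bounded below. Traced backward, it reaches $x=0$ or time $0$ within time $C\delta$. This proves (2.7) for small $\delta$. For other $\delta$ it holds because the left side is bounded.

Perturbing the end of a last arc gives, locally uniformly for $t,x>0$,

$$V(t',x')-V(t,x)\le\rho v\,(x'-x)+(\beta V+R-\rho f(v))(t'-t)+o(|t'-t|+|x'-x|).$$

Hence $V$ is Lipschitz, $y=v$ wherever $V_x$ exists, and (2.6) holds. Differentiating (2.6) in $x$ shows that $y$ is a weak solution.

Since the label is monotone in $x$, the variation of $y(t,\cdot)$ is uniformly bounded. The limits $y(t,x-)\ge y(t,x+)$ are the values of $v$ at the smallest and the largest label. By the $BV$ chain rule [21], a $BV$ weak solution with convex flux and only decreasing jumps satisfies the entropy inequalities. The initial condition follows from $V(t,\cdot)\to V_0$ and the variation bound.

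Let $x\downarrow0$ at a time $t$ that is not a switching time. Either the last arcs shrink and $y(t,0+)=u_B(t)$, or they converge to an arc ending at $(t,0)$. Thus Lemma 2.2(ii) gives (2.1). If at any time $t$ some arc ends at $(t,0)$, the last arcs cannot cross it and so cannot shrink. This proves (iii).

Finally, last arcs have active labels by Lemma 2.2(iii). Conversely, along the characteristic of an active label, all minimizers to $(s,\zeta(s))$ have terminal value $v(s)$. Hence $V$ is differentiable at these points, and $V(s,\zeta(s))$ solves (2.3). A minimizer to $(\theta,z)$ followed by $\zeta$ is therefore a minimizer. ∎

## 3. Second-order shift-differentiability

Fix an admissible control $\bar u$ and a time $\bar t\in(0,T]$. The definitions below refer to $y(\cdot;\bar u)$.

### 3.1. Definitions

**Definition 3.1 (Shift-differentiability of order $k$).** Let $I=[x_L,x_R]$. The map $u\mapsto y(\bar t,\cdot;u)$ is *$k$ times continuously shift-differentiable on $I$ near $\bar u$* if, for $u$ near $\bar u$,

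$$y(\bar t,x;u)=Y_i(x,u)\quad\text{for }\xi_i(u)<x<\xi_{i+1}(u),\qquad x_L=\xi_0<\xi_1(u)<\dots<\xi_{m+1}=x_R,$$

where each $\xi_i$ is $C^k$ and each $Y_i$ is $C^k$ near $[\xi_i(\bar u),\xi_{i+1}(\bar u)]\times\{\bar u\}$.

Replacing $\xi_i$ and $Y_i(x,\cdot)$ by their Taylor polynomials of degree $k$ then approximates $y(\bar t,\cdot;\bar u+h)$ in $L^1(I)$ up to $o(\|h\|^k)$. For $k=1$ this gives the expansion by shift-variations of [19, 15].

**Definition 3.2 (Nondegeneracy at the observation time).** A label is *simple at time $t$* if it is not a break label and $\zeta_\lambda(t,\lambda)>0$. At time $\bar t$, a point $x>0$ is

- *simple* if exactly one label is active there, and this label is simple;
- an *edge* if exactly one label is active there, it is a break label, and both one-sided derivatives $\zeta_\lambda$ are positive;
- a *nondegenerate shock* if exactly two labels are active there, and both are simple.

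The profile $y(\bar t,\cdot)$ is *nondegenerate on $I$* if every point of $I$ is of one of these types and both endpoints are simple.

**Definition 3.3 (Nondegeneracy at the boundary).** A label $\lambda$ is *regular at time $t$* if it is simple at time $t$ and either $\theta(\lambda)=0$, or the number

$$\tau:=\sup\big(\{0\}\cup\{s\in(0,\theta(\lambda)):f'(y(s,0+))<0\}\big)$$

satisfies one of the following conditions.

(a) $\tau=0$, and $f(u_0(0+))\ne f(u_B(0+))$ if $f'(u_0(0+))<0$.

(b) $\tau>0$ is a switching time, and $y(s,x)$ has a limit $y^\Delta$ as $(s,x)\to(\tau,0)$ with $s\le\tau$. This limit satisfies
$$f'(y^\Delta)<0,\qquad f(u_B(\tau-))<f(y^\Delta)<f(u_B(\tau+)).$$
Moreover, the characteristic with value $y^\Delta$ at $(\tau,0)$, traced backward until it first reaches $x=0$ or time $0$, has a label that is regular at time $\tau$.

The recursion terminates because there are finitely many switching times. We shall assume:

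**(B)** Exactly one label is active at $(\bar t,x_L)$, and it is regular at time $\bar t$.

Simple labels correspond to the classes $C^c,C_B^c,R^c,R_B^c,R_0^c$ of [15], edges to the boundaries of rarefaction waves, and nondegenerate shocks to [15, Definition 4.1]. Conditions (a) and (b) express the conditions of [15, Theorem 3.3 and Definition 4.12] on the boundary trace and the transition point. Under the sign condition used there, the recursion has at most one step.

### 3.2. Main results

**Theorem 3.4 (Second-order shift-differentiability for IBVPs).** *Let (A) and (B) hold.*

(i) *Let $\bar x>x_L$ be a nondegenerate shock. There are neighborhoods $I'$ of $\bar x$ and $U\subset\mathcal U$ of $\bar u$, functions $Y_\pm\in C^1(I'\times U)$, and a function $x_s\in C^2(U)$ with $x_s(\bar u)=\bar x$, such that on $I'\times U$*

$$y(\bar t,x;u)=\begin{cases}Y_-(x,u),&x<x_s(u),\\ Y_+(x,u),&x>x_s(u).\end{cases}$$

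(ii) *Let the profile be nondegenerate on $I=[x_L,x_R]$. Then $u\mapsto y(\bar t,\cdot;u)$ is once continuously shift-differentiable on $I$ near $\bar u$ in $\mathcal U$, with shock positions of class $C^2$. If $f\in C^3$, $e\in C^2$ and $\bar u\in\mathcal U^2$, it is twice continuously shift-differentiable on $I$ near $\bar u$ in $\mathcal U^2$.*

By the chain rule, part (i) covers a distributed control $u_1$ as in [15] whenever $u_1\mapsto(b,c)$ is of class $C^2$.

**Theorem 3.5 (Second derivatives of the reduced objective).** *Let (A) and (B) hold, and let the profile be nondegenerate on $I=[x_L,x_R]$. Let $\psi\in C^2(\mathbb R^2)$, and let $y_d\in BV(I)$ be $C^1$ near the shocks and edges. Then $J$ is twice continuously Fréchet-differentiable near $\bar u$ in $\mathcal U$.*

The assumptions on $\psi$, $y_d$ and $I$ are stronger than those of the first-order statement [15, Corollary 3.5]. In particular, nondegeneracy on $I$ excludes a genuine characteristic that reaches $I$ from a switching point or corner where the data do not jump. Theorem 3.4(i) has no such restriction.

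**Theorem 3.6 (Derivatives of higher order).** *Let (A) and (B) hold, and let $k\ge2$, $f\in C^{k+1}$, $e\in C^k$ and $\bar u\in\mathcal U^k$. Keep $b$ fixed and assume $b_x=e_t$ for $x\ge0$. Then the functions $x_s$ and $Y_\pm$ of Theorem 3.4(i) are $C^k$ with respect to $x$ and the remaining components of $u\in\mathcal U^k$. If the profile is nondegenerate on $I$, the state is $k$ times continuously shift-differentiable on $I$ with respect to these components.*

**Theorem 3.7 (Sharpness).** *Let $f\in C^\infty$ with $f''\ge m_{f''}>0$. Let $g=g(x,y)$ be smooth, with $g$ and its first derivatives bounded for bounded $y$, and let $x^*>0$. In each of the following cases there are $\bar t>0$ and piecewise constant initial data with three switching points for which the solution has a nondegenerate shock at time $\bar t$, with (B) satisfied to its left, whose position $x_s$ depends on the middle switching point as stated.*

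(i) *If $g(x^*,\cdot)\notin\operatorname{span}\{1,y,f\}$, then $x_s$ is not twice differentiable.*

(ii) *If $g=c(x)+b(x)y+e(x)f(y)$ and $b'(x^*)\neq0$, then $x_s$ is not three times differentiable.*

*The same failures occur for $J=\int_Iy(\bar t,x)\,dx$, where $I$ is a small interval around the shock.*

## 4. Proofs of the main results

A map $\Phi$ on a subset of a Banach space is *strictly differentiable at $\hat u$* if there is a bounded linear map $\Phi'$ with

$$\Phi(\tilde u)-\Phi(u)=\Phi'(\tilde u-u)+o(\|\tilde u-u\|)$$

as $u,\tilde u\to\hat u$ within that subset. We test this along sequences and suppress their index. The symbol $\Delta$ denotes the difference between quantities with and without a tilde, and $\varepsilon$ is the norm of the increment of all arguments.

Strict differentiability obeys the chain and product rules. If it holds at every point of an open set, the map is $C^1$ there. At interior points it is preserved under convergence in the Lipschitz norm. By dominated convergence, it is also preserved when a uniformly Lipschitz family, almost all of whose members are strictly differentiable at $\hat u$, is integrated over a bounded interval.

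Integrals of $\mathcal U^*$-valued functions are taken after application to a direction $h\in\mathcal U$. We write $\delta b,\delta c,\delta d,\dots$ for derivatives in the direction $h$. All estimates are in the norm of $\mathcal U^*$. These norms are measurable because $\mathcal U$ is separable.

### 4.1. Minimizers near the boundary

**Lemma 4.1.** *There are $a\in(0,x_L)$ and an open ball $U$ about $\bar u$ such that, for $u\in U$, the minimizer $\Gamma_u$ to $(\bar t,a)$ is unique. Its arcs, listed backward in time, have labels $\lambda_0(u)<\dots<\lambda_\ell(u)$. These labels are simple at the end times of their arcs, and they are $C^1$ in $u$ with bounded derivatives. For $i\ge1$ the $i$th arc ends at a switching time $\tau_i$, whose index does not depend on $u$, with a value $y_i(u)$ such that*

$$q(\tau_i-)<f(y_i)<q(\tau_i+). \tag{4.1}$$

*Proof.* First consider a minimizer to $(\bar t,x_L)$ for $\bar u$. Its last arc is prescribed by (B). If that arc starts at $\theta>0$, it is preceded by a rest $[\tau',\theta]$. Proposition 2.3(iii) gives $\tau'\le\tau$, with $\tau$ from Definition 3.3.

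Suppose $\tau'<\tau$. By (2.3), $V_t(s,0)=\beta V+R-\rho q$ on $(\tau',\tau)$. Letting $x\downarrow0$ in (2.6) then gives $f(y(s,0+))=q(s)$ for almost all $s$ in this interval. This contradicts (b) near $\tau$. Hence $\tau'=\tau$, and if $\tau>0$ the preceding arc is the characteristic described in (b). By induction the minimizer is unique. Call it $\bar\Gamma$.

Now let $(x,u)\to(x_L,\bar u)$ and apply Lemma 2.2(iv) to arbitrary minimizers. Since $x_L>0$, only an initial arc can shrink. If $\bar\Gamma$ begins with an arc, its label is simple and has $\theta=0$. The approximating arcs then also start at time $0$, so there is no earlier arc. If $\bar\Gamma$ begins with a rest, a shrinking initial arc would give $u_0(0+)<0$ and $f(u_0(0+))=q(0+)$ by Lemma 2.2(ii). This is excluded by (a).

The arcs therefore correspond one to one with those of $\bar\Gamma$. Lemma 2.2(ii) and the strict inequalities in (b) force the arrival times to be the switching times $\tau_i$. Thus the labels solve

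$$\zeta(\bar t,\lambda_0,u)=x,\qquad\zeta(\tau_i,\lambda_i,u)=0\quad(i\ge1).$$

The implicit function theorem gives uniqueness and $C^1$ dependence. Choose $a<x_L$ close to $x_L$, and $U$ small. ∎

Let $\nu_i$ be the break label with foot $(-\tau_i,u_B(\tau_i+))$, and set

$$\Lambda_u:=[\lambda_0(u),\infty)\setminus\bigcup_{i=1}^\ell(\nu_i,\lambda_i(u)),\qquad Q_t:=\{(x,u):u\in U,\ x\ge\Gamma_u(t)\}.$$

For $\lambda\in\Lambda_u$, let $\gamma(s;\lambda,u)$ equal $\Gamma_u(s)$ for $s<\theta(\lambda,u)$ and $\zeta(s,\lambda,u)$ for $s\ge\theta(\lambda,u)$. This function is Lipschitz in all variables. From now on $0<t\le\bar t$.

Every minimizer to a point $(t,x)$ with $x>\Gamma_u(t)$ equals $\gamma(\cdot;\lambda,u)$, where $\lambda$ is the label of its last arc, and $\lambda$ lies in the interior of $\Lambda_u$. Indeed, by Lemma 2.2(iii) the last arc lies strictly to the right of $\Gamma_u$. If it starts at $\theta>0$, then $\Gamma_u(\theta)=0$, and uniqueness of $\Gamma_u$ makes the two paths agree on $[0,\theta]$. No arc starts at a time $\tau_i$, by (4.1) and Lemma 2.2(i). The ordering of the feet now gives the claim about $\lambda$.

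It follows from Lemma 2.2(iii) that the minimizer to each earlier point $(s,\gamma(s))$, $0<s<t$, of such a path is unique.

### 4.2. The first variation

Let $\chi:=f$ where $p<0$ and $\chi:=\mathrm{id}$ where $p\ge0$. At a label $\mu$ define

$$\omega(\mu,u)h:=\rho(\theta,z)\,\chi'(w)\,(p_\mu\,\delta w-w_\mu\,\delta p).$$

The last factor equals $p_\mu\,\delta d(p)$ on graph intervals and $-w_\mu\,\delta p_i$ on vertical intervals. For $\lambda\in\Lambda_u$, with $E$ formed along $\gamma(\cdot;\lambda,u)$, put

$$B(t,\lambda,u)h:=-\int_{\Lambda_u\cap(\lambda,\infty)}E(\theta(\mu))\,\omega(\mu,u)h\,d\mu+\sum_{i:\,\nu_i\ge\lambda}E(\tau_i)\rho(\tau_i,0)\big(q(\tau_i+)-f(y_i)\big)\delta\tau_i .$$

For $(x,u)\in Q_t$ put

$$N_0(t,x,u)h:=-\int_x^\infty\rho\,(y\,\delta b+\delta c)\,dx'=V\delta b+\int_x^\infty(V\delta b_x-\rho\,\delta c)\,dx'. \tag{4.2}$$

Let $\lambda(t,x,u)$ be the smallest label active at $(t,x)$. We introduce the operators

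$$(\mathcal SF)(t,x,u):=\int_x^\infty\beta_x(t,x')\,F(t,\lambda(t,x',u),u)\,dx',$$

$$(\mathcal TN)(t,\lambda,u):=\int_0^tE(s)\,N\big(s,\max\{\gamma(s;\lambda,u),\Gamma_u(s)\},u\big)\,ds .$$

Functions of $\lambda\in\Lambda_u$ are extended to $[0,\infty)$, as constants to the left of $\lambda_0(u)$ and affinely across the gaps. The gaps have length at least one, so Lipschitz bounds are preserved up to a constant.

The Volterra equation $F=B+\mathcal T(N_0+\mathcal SF)$ has the uniformly convergent solution

$$F=\sum_{j=0}^\infty(\mathcal T\mathcal S)^j(B+\mathcal TN_0). \tag{4.3}$$

For each $t$ and $u$, only one label is active at almost every $x'$. Proposition 2.3(i) and dominated convergence therefore show that $F(t,\cdot,\cdot)$ is continuous. Moreover,

$$\|F(t,\lambda,u)-F(t,\lambda',u)\|\le C\,|\pi(\lambda,u)-\pi(\lambda',u)|,\qquad\lambda,\lambda'\in\Lambda_u . \tag{4.4}$$

To see this, note that within one component of $\Lambda_u$ the right side bounds both the distance between the two paths and $\int_\lambda^{\lambda'}\|\omega\|\,d\mu$, and that $N_0+\mathcal SF$ is Lipschitz in $x$. Feet belonging to different components are a fixed distance apart.

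Given $\hat u\in U$, call $t$ *exceptional* if it is a switching time of $\hat u$ or an endpoint of an arc of $\Gamma_{\hat u}$ on the boundary. There are finitely many such times.

**Lemma 4.2 (First variation).** *Let $(\hat x,\hat u)\in Q_t$, and let $(x,u),(\tilde x,\tilde u)\to(\hat x,\hat u)$ with $x>\Gamma_u(t)$. Let $\lambda$ be active at $(t,x)$ for $u$. If $\hat x=0$, assume that $\tilde x=x$ and that $t$ is not exceptional. Then*

$$V(t,\tilde x;\tilde u)-V(t,x;u)\le\rho(t,x)\,v(t,\lambda,u)\,\Delta x+F(t,\lambda,u)\Delta u+o(\varepsilon). \tag{4.5}$$

*Proof. Step 1: a comparison path.* Let $\gamma=\gamma(\cdot;\lambda,u)$. We build a path $\tilde\gamma$ as follows. Replace each arc before the last by the corresponding arc of $\Gamma_{\tilde u}$. Replace the last arc by $\zeta(\cdot,\lambda,\tilde u)$, corrected near $s=t$ by $O(\varepsilon)$ in $C^1$ so that it ends at $\tilde x$. Join the arcs by rests.

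If $\hat x>0$, the new last arc is eventually positive. Indeed, the old last arcs accumulate only at arcs of minimizers, and these leave $x=0$ transversally. If $\hat x=0$, uniqueness of $\Gamma_{\hat u}$ shows that the last arc shrinks to $(t,0)$. In that case we keep the last arc unchanged.

We have $\varphi:=\tilde\gamma-\gamma=O(\varepsilon)$. The endpoints of corresponding arcs differ by $O(\varepsilon)$, and $\dot\varphi=O(\varepsilon)$ on their common time interval. The functions $\Delta b$, $\Delta R$ and their $x$-derivatives are $O(\varepsilon)$ by Proposition 2.1. Subtracting the two equations (2.3) shows that the running actions differ by $O(\varepsilon)$. Using $\beta_xV+R_x=\rho c$, and keeping $E$ fixed as the weight of $\gamma$, we then obtain

$$\begin{aligned}\tilde A(\tilde\gamma)-A(\gamma)={}&\int_0^tE\,(V\Delta b+\Delta R)\,ds+\int_0^tE\,\big(\rho c\,\varphi+\Delta(\rho L(\dot\gamma))\big)\,ds\\&+E(0)\,\Delta\big(V_0(\gamma(0))\big)-\int_0^tE\,\rho(s,0)\,\Delta\big(q\mathbb 1_{\{\gamma=0\}}\big)\,ds+o(\varepsilon).\end{aligned}$$

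By (2.5), the second integral equals, up to $o(\varepsilon)$,

$$\sum_{\rm arcs}\Big[E\rho\,\big(v\,\Delta\xi-f(v)\,\Delta s\big)\Big]_{\rm start}^{\rm end}, \tag{4.6}$$

where $(\Delta s,\Delta\xi)$ is the displacement of the respective endpoint.

The two terms in the second line form the increment of $-\int E(\theta)\rho(\theta,z)\chi(w)p_\mu\,d\mu$. This integral is taken over the label intervals that run from the label of each arc to the next $\nu_i$, or to $\infty$. Linearization and integration by parts on one such interval give

$$-\big[E\rho\,\chi(w)\,\Delta p\big]-\int E\,\omega\,\Delta u\,d\mu+o(\varepsilon).$$

Here $\Delta p$ is the total displacement of an endpoint. The corner contributes nothing, since $\Delta p=0$ there.

At the start of each arc, this boundary term cancels the one in (4.6). At $\tau_i$ we have $\Delta p=-\Delta\tau_i$, and the two boundary terms add up to $E\rho\,(q(\tau_i+)-f(y_i))\Delta\tau_i$. The end of the last arc contributes $\rho v\Delta x$. Hence

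$$V(t,\tilde x;\tilde u)-V(t,x;u)\le\rho v\,\Delta x+B\Delta u+\int_0^tE\,(V\Delta b+\Delta R)\,ds+o(\varepsilon). \tag{4.7}$$

*Step 2: the nonlocal term.* We may assume $\Delta u\ne0$. Put

$$Z(s,x'):=V(s,x';\tilde u)-V(s,x';u)-F(s,\lambda(s,x',u),u)\Delta u .$$

By (4.2),

$$V\Delta b+\Delta R-(N_0+\mathcal SF)\Delta u=\int_x^\infty\beta_xZ\,dx'+O(\|\Delta u\|^2).$$

So (4.7) gives (4.5) with the additional error $C\|\Delta u\|\int_0^t\eta\,ds$, where

$$\eta(s):=\|\Delta u\|^{-1}\int_{\Gamma_u(s)}^\infty|\beta_xZ|\,dx'\le C .$$

Let $\tilde\eta$ be the same quantity with $u$ and $\tilde u$ exchanged, and let $\bar\eta:=\limsup(\eta+\tilde\eta)$ along the sequence. Fix any $s$ and any $x'>\Gamma_{\hat u}(s)$ at which only one label is active for $\hat u$. Apply the inequality just obtained at $(s,x')$ in both directions. Continuity of $F$ gives

$$\limsup\frac{|Z(s,x')|}{\|\Delta u\|}\le C\int_0^s\bar\eta\,d\sigma ,$$

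and the same holds with $u$ and $\tilde u$ exchanged. Fatou's lemma yields $\bar\eta(s)\le C\int_0^s\bar\eta\,d\sigma$. Hence $\bar\eta=0$, and (4.5) follows. ∎

Suppose that the minimizer to $(t,\hat x)$ for $\hat u$ is unique, and that $t$ is not exceptional if $\hat x=0$. Then the feet of the active labels converge as $(x,u)\to(\hat x,\hat u)$. By (4.4) and continuity, the corresponding values of $F$ have a limit $\hat F$. Applying (4.5) in both directions gives

$$V(t,x;\tilde u)-V(t,x;u)=\hat F\Delta u+o(\|\Delta u\|) \tag{4.8}$$

as $(x,u),(x,\tilde u)\to(\hat x,\hat u)$ in $Q_t$. Boundary points of $Q_t$ are included by continuity.

### 4.3. Differentiability of forward characteristics

Define

$$X(t,\lambda,u):=\sup\big(\{0\}\cup\{x>0:\text{ some label}\le\lambda\text{ is active at }(t,x)\}\big).$$

For an active label, $X=\zeta$. Once the characteristic has entered a shock, $X$ is the position of that shock.

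By Proposition 2.3(i), all labels active at $x<X$ are smaller than $\lambda$, and all labels active at $x>X$ are larger. For fixed $x$ these properties persist under small changes of $(\lambda,u)$. Hence $X$ is continuous in $(\lambda,u)$ and nondecreasing in $\lambda$. If $X>0$, then a label $\le\lambda$ and a label $\ge\lambda$ are active at $X$.

Given $\hat u\in U$, let $\Sigma$ be the union of the vertical intervals in $\Lambda_{\hat u}$ whose jump is zero.

**Lemma 4.3 (Sensitivity of forward characteristics).**

(i) *Suppose that $\hat x:=X(t,\lambda,\hat u)>\Gamma_{\hat u}(t)$, that $\lambda$ is not active at $(t,\hat x)$, and that the active labels have exactly two feet. Let $\lambda_-<\lambda<\lambda_+$ be active. Then $X(t,\lambda,\cdot)$ is strictly differentiable at $\hat u$, with*

$$D_uX=\frac{F(t,\lambda_+,\hat u)-F(t,\lambda_-,\hat u)}{\rho(t,\hat x)\,\big(v(t,\lambda_-,\hat u)-v(t,\lambda_+,\hat u)\big)} . \tag{4.9}$$

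(ii) *The function $\max\{X(t,\lambda,u),\Gamma_u(t)\}$ is Lipschitz in $u\in U$, uniformly in $t$ and $\lambda$.*

(iii) *Fix $\hat u\in U$. For almost every $t$ and almost every $\lambda\notin\Sigma$ with $X(t,\lambda,\hat u)>\Gamma_{\hat u}(t)$, the maps $X(t,\lambda',\cdot)$ with $\lambda'$ near $\lambda$ are strictly differentiable at $\hat u$, and their derivatives are continuous in $\lambda'$.*

*Proof.* Assume first only that $\hat x>\Gamma_{\hat u}(t)$ and that $\lambda$ is not active there. Let $u,\tilde u\to\hat u$, and put $x:=X(t,\lambda,u)$ and $\tilde x:=X(t,\lambda,\tilde u)$. Choose an active label $\ge\lambda$ at $(x,u)$ and an active label $\le\lambda$ at $(\tilde x,\tilde u)$. Along a subsequence they converge to labels $\lambda_+>\lambda>\lambda_-$ that are active at $\hat x$. These have different feet, since otherwise $\lambda$ would be active.

Adding the two corresponding inequalities (4.5) gives

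$$\rho\,(v_--v_+)\,\Delta x\le(F_+-F_-)\Delta u+o(\varepsilon),$$

where $v_\pm$ and $F_\pm$ are the values at $\lambda_\pm$. Exchanging the two choices gives the reverse inequality, possibly with other limit labels. If there are only two feet, the coefficients in both inequalities agree, and (i) follows.

In general, (2.7) and (4.4) give $\|F_+-F_-\|\le C(v_--v_+)$. Therefore

$$\limsup\frac{|\Delta x|}{\|\Delta u\|}\le C, \tag{4.10}$$

with a constant that does not depend on the strength of the shock.

To prove (ii), restrict the function to a segment in $U$, parametrized by arc length $\sigma$, and call it $\xi(\sigma)$. It is continuous. At each point it either satisfies (4.10) or agrees with one of the two $C$-Lipschitz functions $\Gamma_u(t)$ and $\zeta(t,\lambda,u)$.

Let $C'>C$, and suppose that $\xi(\sigma)-C'\sigma$ is larger at $\sigma_1$ than at some $\sigma_0<\sigma_1$. For each intermediate level, consider the last point of $[\sigma_0,\sigma_1]$ at which this level is attained. There (4.10) fails, so $\xi$ agrees with one of the two functions. These points increase with the level, whereas each of the two functions minus $C'\sigma$ is strictly decreasing. Each function can thus account for at most one level, a contradiction. The same argument applies to $-\xi$, and (ii) follows.

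For (iii), we first show that points with three distinct active feet occur at only countably many times. Let $\mu_1<\mu_2<\mu_3$ be active at $(t,x)$ with distinct feet. Choose rational labels $\mu\in(\mu_1,\mu_2)$ and $\mu'\in(\mu_2,\mu_3)$ whose feet differ from that of $\mu_2$. Then $X(t,\mu)=X(t,\mu')$. For $s<t$ near $t$, Lemma 2.2(iii) gives

$$X(s,\mu)<\zeta(s,\mu_2)<X(s,\mu').$$

For a given pair $(\mu,\mu')$, only countably many $t$ have these two properties. Outside a countable set of times, therefore, (i) applies to all inactive labels with $X>\Gamma_{\hat u}(t)$. The derivative (4.9) is locally constant in $\lambda$.

Now let $\lambda\in\Lambda_{\hat u}\setminus\Sigma$ not be a break label. The times at which $\lambda$ is active form an interval, possibly empty. Its right endpoint is a Borel function of $\lambda$, because the set of active pairs $(t,\lambda)$ is a countable union of compact sets. The graph of this endpoint is a null set.

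The pair $(\zeta_\lambda,v_\lambda)$ is a nonzero solution of a linear system with $\dot\zeta_\lambda=f''(v)v_\lambda$. Hence the zeros of $\zeta_\lambda(\cdot,\lambda)$ are isolated. By Fubini's theorem it remains to consider pairs $(t,\lambda)$ for which $\lambda$ stays active beyond $t$ and $\zeta_\lambda(t,\lambda)\ne0$.

For such a pair, $\lambda$ is the only label active at $(t,\zeta(t,\lambda))$. By Proposition 2.3(i), the labels active at nearby points for nearby controls are close to $\lambda$, where $\zeta(t,\cdot,u)$ is injective. Thus $X=\zeta$ near $(\lambda,\hat u)$, and this function is $C^1$. ∎

### 4.4. Differentiability of the first variation

Fix $\hat u\in U$. Write $|\cdot|_t$ for the sum of the supremum norm and the Lipschitz constant at time $t$. They are taken in $(\lambda,u)\in[0,\infty)\times U$ or in $(x,u)\in Q_t$, as appropriate. We define two classes of $\mathcal U^*$-valued functions, in both of which $|\cdot|_t$ is bounded in $t$.

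- $\mathcal F$ consists of the functions $\Phi(t,\lambda,u)$ that satisfy an estimate of the form (4.4) and have the following property. For every $t$, the map $\Phi(t,\cdot,\cdot)$ is strictly differentiable at $(\lambda,\hat u)$ whenever $\lambda$ is not a break label and is active for $\hat u$ at a point $(t,x)$ with $x>\Gamma_{\hat u}(t)$.
- $\mathcal N$ consists of the functions $N(t,x,u)$ with the following property. For almost every $t$, the map $N(t,\cdot,\cdot)$ is strictly differentiable relative to $Q_t$ at every $(\hat x,\hat u)\in Q_t$ for which the minimizer to $(t,\hat x)$ is unique.

**Lemma 4.4.** *We have $B\in\mathcal F$ and $N_0\in\mathcal N$. The operator $\mathcal T$ maps $\mathcal N$ into $\mathcal F$, with $|\mathcal TN|_t\le C\int_0^t|N|_s\,ds$.*

*Proof.* Let $\lambda$ be as in the definition of $\mathcal F$. For all but finitely many $s$, the map $\gamma(s;\cdot,\cdot)$ is $C^1$ near $(\lambda,\hat u)$. Hence $E$, which is Lipschitz, is strictly differentiable there, jointly in $(s,\lambda,u)$.

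A graph interval contributes to $Bh$ a term

$$-\int_{p'}^{p''}E\rho\,\chi'(d(p))\,\delta d(p)\,dp$$

whose limits are $C^1$ near $(\lambda,\hat u)$. For $\|h\|\le1$ the functions $\delta d$ are bounded and equicontinuous on the interval. This term is therefore Lipschitz and strictly differentiable, uniformly in such $h$. A vertical interval contributes $E\rho\,\delta p_i$ times a difference of two values of $\chi(w)$. This term and the terms containing $\delta\tau_i$ are products of Lipschitz, strictly differentiable functions. The estimate (4.4) holds as before. Thus $B\in\mathcal F$.

The first expression in (4.2) is Lipschitz in $x$, and the second is Lipschitz in $u$. Let $t$ be nonexceptional, and let the minimizer to $(t,\hat x)$ be unique. Split an increment into increments in $x$ and one increment in $u$. Take the latter at $\max(x,\tilde x)$, so that all points stay in $Q_t$. For the increments in $x$, use the first expression and the fact that $y(t,x;u)$ has a limit at $(\hat x,\hat u)$. For the increment in $u$, use the second expression and apply (4.8) at $\hat x$ and at almost every $x'>\hat x$. Thus $N_0\in\mathcal N$.

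The bound for $\mathcal TN$ and the estimate (4.4) follow from the Lipschitz properties of $\gamma$ and $E$. Let $\lambda$ be as above. Near $(\lambda,\hat u)$, the maximum in the definition of $\mathcal T$ equals $\Gamma_u(s)$ if $s<\theta$, and equals $\zeta(s,\cdot,\cdot)$ if $\theta<s<t$. By §4.1 the minimizer to $(s,\gamma(s))$ is unique. The integrand is therefore strictly differentiable for almost every $s$, and so is the integral. ∎

The next lemma is the central step. The integrand of $\mathcal S\Phi$ jumps at every shock, and the shocks move with the control.

**Lemma 4.5.** *The operator $\mathcal S$ maps $\mathcal F$ into $\mathcal N$, with $|\mathcal S\Phi|_t\le C|\Phi|_t$.*

*Proof.* We suppress $t$. For $(x,u)\in Q_t$ put

$$G(\lambda;x,u):=\beta\big(t,\max\{x,X(t,\lambda,u)\};u\big).$$

By Lemma 4.3(ii), $G$ is Lipschitz in $(x,u)$, uniformly in $\lambda$. It vanishes for large $\lambda$, and $G(0;x,u)=\beta(t,x;u)$.

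The function $X(t,\cdot,u)$ is continuous and nondecreasing, with generalized inverse $\lambda(t,\cdot,u)$. A change of variables gives the Stieltjes integral

$$\mathcal S\Phi(x,u)=\int_0^\infty\Phi(\lambda,u)\,d_\lambda G(\lambda;x,u).$$

Taking differences and integrating by parts, we obtain, with $\tilde\lambda:=\lambda(t,x',\tilde u)$,

$$\Delta\,\mathcal S\Phi=\int_{\tilde x}^\infty\tilde\beta_x\,\big(\Phi(\tilde\lambda,\tilde u)-\Phi(\tilde\lambda,u)\big)\,dx'-\Phi(0,u)\,\Delta G(0)-\int_0^\infty\Delta G\;d_\lambda\Phi(\lambda,u). \tag{4.11}$$

Each term is bounded by $C|\Phi|_t\,\varepsilon$, which proves the estimate.

Now let $t$ be nonexceptional and as in Lemma 4.3(iii). Let $(x,u),(\tilde x,\tilde u)\to(\hat x,\hat u)$, where the minimizer to $(t,\hat x)$ is unique. We show that each term of (4.11) is a fixed bounded linear function of $(\Delta x,\Delta u)$, up to $o(\varepsilon)$.

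At almost every $x'>\hat x$ exactly one label $\hat\lambda$ is active for $\hat u$, and it is not a break label. Since $\tilde\lambda\to\hat\lambda$, strict differentiability and dominated convergence show that the first term equals

$$\int_{\hat x}^\infty\hat\beta_x\,D_u\Phi(\hat\lambda,\hat u)\Delta u\,dx'+o(\varepsilon).$$

The second term has the required form because $G(0;\cdot,\cdot)$ is $C^1$ and $\Phi$ is continuous.

For the third term, we claim that $G(\lambda;\cdot,\cdot)$ is strictly differentiable at $(\hat x,\hat u)$ for almost every $\lambda\notin\Sigma$, with a derivative $G'(\lambda)$ that is bounded and almost everywhere continuous. There are four cases.

- If $X(t,\lambda,\hat u)>\hat x$, this is Lemma 4.3(iii).
- If $X(t,\lambda,\hat u)<\hat x$, then $G=\beta(t,x;u)$ locally.
- If $X(t,\lambda,\hat u)=\hat x>0$, then $\lambda$ has the same foot as the unique last arc. Outside $\Sigma$ there is at most one such label.
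- If $X(t,\lambda,\hat u)=\hat x=0$, then $t$ lies inside a rest of $\Gamma_{\hat u}$, and the starting times of the last arcs to $(t,x')$ tend to $t$ as $x'\downarrow0$. Hence $\theta(\lambda)\ge t$. Equality holds for one label only. If $\theta(\lambda)>t$, then $X=0$ locally, and again $G=\beta(t,x;u)$.

This proves the claim. By dominated convergence, $\Delta G=G'(\Delta x,\Delta u)+o(\varepsilon)$ in $L^1([0,\infty)\setminus\Sigma)$.

The functions $\Phi(\cdot,u)$ converge uniformly to $\Phi(\cdot,\hat u)$ and have bounded Lipschitz constants. Approximating $G'$ in $L^1$ by step functions, we conclude that

$$\int_{[0,\infty)\setminus\Sigma}\Delta G\;d_\lambda\Phi(\lambda,u)=\int_{[0,\infty)\setminus\Sigma}G'(\lambda)(\Delta x,\Delta u)\;d_\lambda\Phi(\lambda,\hat u)+o(\varepsilon).$$

On each interval of $\Sigma$ the jump of the data tends to zero as $u\to\hat u$. By (4.4), so does the Lipschitz constant of $\Phi(\cdot,u)$ on that interval. The contribution of $\Sigma$ is therefore $o(\varepsilon)$. ∎

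**Proposition 4.6.** *For every $\hat u\in U$, the function $F$ from (4.3) belongs to $\mathcal F$.*

*Proof.* By Lemmas 4.4 and 4.5, the $j$th term of (4.3) belongs to $\mathcal F$, and its norm $|\cdot|_t$ is at most $C^{j+1}t^j/j!$. The series thus converges in the Lipschitz norm, which preserves strict differentiability. The estimate (4.4) has already been shown. ∎

### 4.5. Differentiability at the observation time

*Proof of Theorem 3.4.* (i) Let $\lambda_\pm(x,u)$ be the $C^1$ solutions of $\zeta(\bar t,\lambda,u)=x$ near the two active labels. By Proposition 2.3(i), no other label is active for $(x,u)$ near $(\bar x,\bar u)$. Fix a label $\lambda_*$ strictly between the two and put

$$x_s(u):=X(\bar t,\lambda_*,u),\qquad Y_\pm(x,u):=v(\bar t,\lambda_\pm(x,u),u).$$

To the left of $x_s(u)$ only $\lambda_-$ is active, to the right only $\lambda_+$, and at $x_s(u)$ both are. This is the asserted representation.

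Lemma 4.3(i) applies at every control near $\bar u$. Hence $x_s\in C^1$, and

$$Dx_s(u)=\frac{F(\bar t,\lambda_+(x,u),u)-F(\bar t,\lambda_-(x,u),u)}{\rho(\bar t,x)\,\big(Y_-(x,u)-Y_+(x,u)\big)}\bigg|_{x=x_s(u)} . \tag{4.12}$$

Both labels in (4.12) are active, and neither is a break label. By Proposition 4.6 and the chain rule, the right side is strictly differentiable at every control near $\bar u$. Thus $Dx_s\in C^1$.

(ii) Near a simple point or an edge, all active labels are close to the nominal one, and $\zeta(\bar t,\cdot,u)$ is strictly increasing there. So there is exactly one active label, obtained by inverting this function. Together with (i) and the compactness of $I$, this shows that there are finitely many shocks and edges, and that they persist for $u$ near $\bar u$.

An edge lies at $\zeta(\bar t,\lambda,u)$, where $\lambda$ is a fixed break label. Between two consecutive shocks or edges, $y=v(\bar t,\lambda(x,u),u)$ with labels in a single label interval. This formula extends slightly beyond the endpoints if we continue the parametrization of that interval. At the corner we first extend the data to negative times by a bounded linear operator.

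All these functions are $C^1$. Under the additional assumptions $(\zeta,v)$ is $C^2$ on each label interval, and they are $C^2$. The shock positions are $C^2$ by (i). ∎

*Proof of Theorem 3.5.* Let $\xi_1(u)<\dots<\xi_m(u)$ now denote only the shocks in $I$, and put $\xi_0:=x_L$, $\xi_{m+1}:=x_R$. We suppress $\bar t$ and set

$$W(x,u):=F(\bar t,\lambda(\bar t,x,u),u),\qquad H(x,u):=\frac{\psi_y(y(x;u),y_d(x))}{\rho(x)} .$$

Between consecutive shocks, $y$ and $W$ are Lipschitz in $(x,u)$. By (4.8), $W=D_uV$, and hence $W_x=\rho D_uy$ away from the edges. There $W_x$ is continuous, and $W$ is strictly differentiable by Proposition 4.6. Both properties hold one-sidedly up to the shocks.

Theorem 3.4(ii) gives

$$DJ(u)=\sum_{i=0}^m\int_{\xi_i}^{\xi_{i+1}}HW_x\,dx+\sum_{i=1}^m\big(\psi(y(\xi_i-),y_d(\xi_i))-\psi(y(\xi_i+),y_d(\xi_i))\big)D\xi_i .$$

The second sum is $C^1$ by Theorem 3.4(i).

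Consider one of the integrals, and let $u,\tilde u\to\hat u$, where $\hat u$ is near $\bar u$. The motion of an endpoint contributes $\pm HW_x\,D\xi_i\Delta u+o(\varepsilon)$. On the common part $(x',x'')$ of the two intervals of integration, the increment is

$$\int_{x'}^{x''}\Delta H\,\tilde W_x\,dx+\big[H\,\Delta W\big]_{x'}^{x''}-\int_{(x',x'')}\Delta W\;d_xH(x,u).$$

The differences $\Delta H$ and $\Delta W$ are uniformly $O(\varepsilon)$. At each $x$ other than an edge of $\hat u$, they equal $D_uH\Delta u+o(\varepsilon)$ and $D_uW\Delta u+o(\varepsilon)$, with the derivatives taken at $\hat u$, and $\tilde W_x\to W_x(x,\hat u)$. The expansion of $\Delta W$ also holds at $x'$ and $x''$.

Finally, $y(\cdot;u)$ converges uniformly on the common interval, and $y_x(\cdot;u)$ converges in $L^1$. The $BV$ chain rule [21] therefore shows that $d_xH(\cdot,u)-d_xH(\cdot,\hat u)$ tends to zero in total variation. The limit measure has no atoms at the edges. By dominated convergence, all three terms are fixed bounded linear functions of $\Delta u$, up to $o(\varepsilon)$.

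Thus $DJ$ is strictly differentiable at every $\hat u$ near $\bar u$. ∎

*Proof of Theorem 3.6.* Here the classical comparison of two actions applies. In the region reached by the relevant minimizers we have $\beta_x=0$. So $E$ does not depend on the path, and $R$ differs from $-\int_x^\infty\rho c\,dx'$ by a function of $(t,u)$ alone.

Let $A_\pm(x,u)$ be the actions of $\gamma(\cdot;\lambda_\pm(x,u),u)$, computed with $-\int_x^\infty\rho c\,dx'$ in place of $R$. The functions $\zeta$, $v$, $\lambda_\pm$ and $\lambda_i$ are now $C^k$. Hence so are $Y_\pm$ and $A_\pm$, the latter being finite sums of integrals with $C^k$ integrands and limits.

Up to one common function of $u$, the value $V$ equals $A_-$ to the left of the shock and $A_+$ to the right. At $x=x_s(u)$ we therefore have

$$A_-=A_+,\qquad\partial_x(A_--A_+)=\rho\,(Y_--Y_+)>0 .$$

The implicit function theorem gives $x_s\in C^k$. The statement on $I$ follows as in the proof of Theorem 3.4(ii). ∎

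### 4.6. Triple interactions

*Proof of Theorem 3.7. Step 1: the configuration.* Choose constants $w_0>w_1>w_2>w_3$. In case (i), choose them so that the vector $(g(x^*,w_i))_i$ is not in the span of $(1)_i$, $(w_i)_i$ and $(f(w_i))_i$. This is possible because, by strict convexity, any three values are interpolated by exactly one element of $\operatorname{span}\{1,y,f\}$.

Let $Y_0>Y_1>Y_2>Y_3$ be the smooth solutions near $(0,x^*)$ with $Y_i(0,\cdot)=w_i$. For $i<j$ set

$$s_{ij}:=\frac{f(Y_i)-f(Y_j)}{Y_i-Y_j},\qquad k_{ij}:=\frac{g(x,Y_i)-g(x,Y_j)}{Y_i-Y_j}.$$

We call the solutions of $\dot\xi=s_{ij}(t,\xi)$ *$ij$-curves*. By convexity, $s_{01}>s_{02}>s_{12}>s_{13}>s_{23}$.

Let $P=(t^*,x^*)$ and $\bar t=2t^*$. We take $t^*>0$ so small that everything below lies in the domain of the $Y_i$ and is unaffected by the boundary data. In case (i), we also take it so small that the above linear independence holds for the values $Y_i(P)$.

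Fix the $01$-curve and the $23$-curve through $P$, and take the $12$-curve through $(t^*,x^*+\sigma)$. The initial points of these curves are the switching points between the values $w_i$. The parameter $\sigma$ is a smooth coordinate for the middle one.

Define four points, which depend smoothly on $\sigma$ near $0$ and equal $P$ at $\sigma=0$:

- $P_1$ is the intersection of the $12$-curve with the $01$-curve;
- $P_2$ is the intersection of the $02$-curve through $P_1$ with the $23$-curve;
- $P_3$ is the intersection of the $12$-curve with the $23$-curve;
- $P_4$ is the intersection of the $13$-curve through $P_3$ with the $01$-curve.

With all speeds evaluated at $P$, the derivatives of their time coordinates at $\sigma=0$ are

$$a_1=\frac1{s_{01}-s_{12}},\quad a_2=-a_1\frac{s_{01}-s_{02}}{s_{02}-s_{23}},\quad a_3=-\frac1{s_{12}-s_{23}},\quad a_4=-a_3\frac{s_{13}-s_{23}}{s_{01}-s_{13}} .$$

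The ordering of the speeds gives

$$a_1>a_4>0>a_2>a_3. \tag{4.13}$$

Let $S_-(\sigma)$ and $S_+(\sigma)$ be the positions at time $\bar t$ of the $03$-curves through $P_2$ and $P_4$, respectively. For $\sigma<0$ the shocks merge at $P_1$ and then at $P_2$. For $\sigma>0$ they merge at $P_3$ and then at $P_4$. All jumps are decreasing and satisfy the Rankine–Hugoniot condition, so this construction gives the entropy solution. Hence

$$x_s=S_-\ \text{ for }\sigma\le0,\qquad x_s=S_+\ \text{ for }\sigma\ge0 .$$

The final shock separates $Y_0$ from $Y_3$ and is nondegenerate. Condition (B) holds to its left, with $\theta=0$.

*Step 2: the two derivatives.* For a family $\xi(t,\sigma)$ of $ij$-curves put $M:=(Y_i-Y_j)\,\partial_\sigma\xi$. The equations

$$(Y_i-Y_j)_t+\big(s_{ij}(Y_i-Y_j)\big)_x=k_{ij}(Y_i-Y_j),\qquad\partial_t\partial_\sigma\xi=(s_{ij})_x\,\partial_\sigma\xi$$

give $\dot M=k_{ij}M$. The value of $M$ is the same on both sides of each vertex. At $P_1$ this is the identity

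$$(Y_1-Y_2)(s_{01}-s_{12})=(Y_0-Y_2)(s_{01}-s_{02}),$$

and the other vertices give the same identity with permuted indices. Consequently

$$(Y_0-Y_3)(\bar t,S_\pm)\,S_\pm'=M_0(\sigma)\exp K_\pm(\sigma). \tag{4.14}$$

Here $M_0>0$ is the initial value of $M$ on the $12$-curve. The function $K_-$ is the oriented integral of $k_{ij}\,dt$ from time $0$ to $\bar t$ along the curves $12,02,03$, and $K_+$ is the one along $12,13,03$.

Since $K_+(0)=K_-(0)$, we have $S_+-S_-=O(\sigma^2)$. The two $03$-curves are $O(|S_+-S_-|)$ apart. Up to an error of that size, $K_+-K_-$ is therefore the integral of $k_{ij}\,dt$ around the quadrilateral $P_1P_3P_4P_2$, whose sides have the types $12,13,03,02$. In particular, with values at $P$,

$$(K_+-K_-)'(0)=k_{12}(a_3-a_1)+k_{13}(a_4-a_3)+k_{03}(a_2-a_4)+k_{02}(a_1-a_2). \tag{4.15}$$

*Step 3: case (i).* Regard (4.15) as a linear form in the four numbers $g_i=g(x^*,Y_i(P))$. It vanishes for $g_i=1$, where $k_{ij}=0$, and for $g_i=Y_i$, where $k_{ij}=1$. It also vanishes for $g_i=f(Y_i)$. In that case $k_{ij}=s_{ij}$, and (4.15) is the first-order displacement in $x$ around a closed quadrilateral.

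By (4.13), the coefficient of $g_0$ is

$$\frac{a_1-a_2}{Y_0-Y_2}-\frac{a_4-a_2}{Y_0-Y_3}>0 .$$

The kernel of the form is therefore exactly the span of the three vectors above. By our choice of states, (4.15) is nonzero. Differentiating (4.14) gives $S_+''(0)\ne S_-''(0)$.

*Step 4: case (ii).* Now (4.15) vanishes, so $S_+-S_-=O(\sigma^3)$. Along every $ij$-curve we have $k_{ij}\,dt=b(x)\,dt+e(x)\,dx$.

The signed area of a quadrilateral is half the determinant of its diagonals. Here the diagonal $P_1P_4$ lies along the $01$-curve and the diagonal $P_3P_2$ along the $23$-curve. Green's formula gives

$$|K_+-K_-|=\tfrac12|b'(x^*)|\,(a_1-a_4)(a_2-a_3)(s_{01}-s_{23})\,\sigma^2+O(\sigma^3).$$

The coefficient of $\sigma^2$ is nonzero by (4.13). Hence (4.14) yields $S_+'''(0)\ne S_-'''(0)$.

In both cases $\int_Iy(\bar t,x)\,dx$ is a smooth function of $x_s$ with derivative $Y_0-Y_3>0$. It therefore has exactly the regularity of $x_s$. ∎

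## 5. Conclusion and future work

For sources of the form (1.3), nondegeneracy at the observation time and at the boundary transitions already makes shock positions twice continuously differentiable, whatever the earlier shock pattern. Under the assumptions of Theorem 3.5 the reduced objective has a continuous Hessian, so the usual second-order optimality conditions apply. With finitely many parameters, such as the switching times, Newton's method then converges locally superlinearly to any stationary point that satisfies these assumptions and has an invertible Hessian.

Theorem 3.7 shows that, for smooth time-independent sources, neither the class of sources nor the order two can be improved in general. We have not determined whether the Hessian is Lipschitz continuous for smooth data, or whether one-sided second derivatives exist for arbitrary nonlinear sources. Networks with switched node conditions are a further natural setting for the method.
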